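\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newcommand{\rsp}{\textsc{Robot Scheduling}}

\begin{document}

\begin{frontmatter}

\title{Collision-Free Robot Scheduling on Paths by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $k$ robots that must complete $m$ tasks, placed on distinct vertices of an $n$-vertex path, as quickly as possible and without colliding. A theorem of Adamson, Flaherty, Potapov and Spirakis states that, for tasks of equal duration, their partition algorithm finds a fastest set of schedules in $O(kmn)$ time. We give a short, self-contained proof. A pigeonhole argument shows that, in any solution, each robot already walks over a block of consecutive tasks that it could complete in place of its own. A rule for breaking ties then ensures that the output of the algorithm is collision-free. The same counting shows that the algorithm is a $2$-approximation on paths for arbitrary durations, improving the earlier factor of $k$. It also recovers the $O(kmn^2)$ time algorithm for tasks of equal duration on cycles.
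\end{abstract}

\end{frontmatter}

\section{Introduction}

Mobile robots can now carry out experiments by travelling between the workstations of a laboratory \cite{burger}. When several of them share a floor, they must divide the work and keep out of each other's way. Adamson, Flaherty, Potapov and Spirakis \cite{afps} model this as the $k$-\rsp{} problem on a graph. They give hardness results for stars and planar graphs, and algorithms for paths, cycles and tadpoles.

This paper concerns their main algorithmic result \cite[Theorem~6]{afps}, on which the cycle and tadpole algorithms are built. It states that, on a path with tasks of equal duration, a dynamic program that gives each robot a block of consecutive tasks is optimal and runs in $O(kmn)$ time. The argument in \cite{afps} first treats two robots, by exchanging tasks within a given set of schedules (Lemmas~3 and~4 there). It then passes to $k$ robots by an induction with further exchanges. The difficulty with this approach is that an exchange alters where and when two robots stop, so collisions with their neighbours have to be ruled out again each time. A later experimental study \cite{afpsz} refers to \cite{afps} for the proof, and we know of no other.

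Dividing a line between several agents is a well-established idea. Afshani et al.\ \cite{afshani} use the left-to-right order of the robots to show that sites of equal weight on a line are optimally patrolled in disjoint intervals. Approximations within a factor of $2$ were given by Karuno and Nagamochi \cite{karuno} for vehicles on a path with release and handling times, and by Lim, Rodrigues and Xu \cite{lim} for cranes that may not cross. These models differ from the one studied here, and our proofs use no result from these papers or from \cite{afps}.

\paragraph{\textbf{Our Contributions}}

We prove the path theorem in two independent steps, neither of which modifies a timed schedule.
\begin{enumerate}
\item Given any solution, deal the tasks out again from left to right, so that each robot keeps its \emph{number} of tasks. By the pigeonhole principle, each robot's old walk visits all of its new tasks. Hence the value of the dynamic program is a lower bound. This one step replaces the two-robot case, the repeated exchanges and the induction on $k$.
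\item Break ties in the dynamic program by cutting as near as possible to the starting vertex of the current robot. The resulting schedules are then collision-free. Some care of this kind is necessary, because a robot with no tasks may stand in the way (Example~\ref{ex:ties}), a case that the proof in \cite{afps} does not discuss.
\end{enumerate}
The algorithm itself, apart from the rule for ties, is due to \cite{afps}, as is the formula for a single robot.

Section~\ref{sec:prelim} fixes the model. Sections~\ref{sec:one} and~\ref{sec:k} contain the whole proof of the path theorem. Sections~\ref{sec:approx} and~\ref{sec:cycle} apply the same counting to arbitrary durations and to cycles. Table~\ref{tab:results} lists the results. We do not revisit the hardness results or the tadpole algorithm of \cite{afps}.

\begin{table}[ht]
\centering
\small
\begin{tabular}{|l|l|l|}
\hline
Setting & Result & In \cite{afps} \\
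\hline
Paths, equal durations & Optimal, $O(kmn)$ (Theorem~\ref{thm:path}) & Theorem 6 \\
Paths, any durations & Factor $2$ (Theorem~\ref{thm:approx}) & Factor $k$, Theorem 7 \\
Cycles, equal durations & Optimal, $O(kmn^2)$ (Theorem~\ref{thm:cycle}) & Theorem 8 \\
\hline
\end{tabular}
\caption{Results proved here, for $k$ robots and $m$ tasks on distinct vertices of an $n$-vertex graph.}
\label{tab:results}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

We use the model of \cite{afps}. Robots $R_1,\dots,R_k$ start on distinct vertices $s_1,\dots,s_k$ of a graph with $n$ vertices. There are $m\ge 1$ \emph{tasks}, located on vertices $x_1,\dots,x_m$ and having positive integer \emph{durations} $d_1,\dots,d_m$. As in \cite[Section~4]{afps}, the $x_j$ are distinct. We therefore identify a task with its vertex, and note that $m\le n$. We write $d(B)$ for the total duration of a set $B$ of tasks.

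In one timestep a robot \emph{moves} along an edge, waits, or works on the task at its current vertex. Completing $x_j$ takes $d_j$ consecutive timesteps of work by one robot. A \emph{schedule} lists the walks and tasks of one robot in order, and the robot stays where it is once its schedule ends. The \emph{time span} of a set of schedules, one per robot, is the number of timesteps in the longest of them. The set is \emph{task-completing} if each task is completed by exactly one robot. It is \emph{collision-free} if no two robots are ever on the same vertex at the same time or cross the same edge in the same timestep. We call a set with both properties a \emph{solution}.

\begin{problem}[$k$-\rsp]
Given the graph, the starting vertices and the tasks, find a solution of minimum time span.
\end{problem}

\section{Algorithmic Results for Path Graphs}

Number the vertices of the path $1,\dots,n$ from left to right, and index the robots and tasks so that $s_1<\dots<s_k$ and $x_1<\dots<x_m$. This takes $O(n)$ time. For $r\le \ell$, let $X(r,\ell)=\{x_{r+1},\dots,x_\ell\}$. We call such a set a \emph{block}; it is empty when $r=\ell$.

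\subsection{1-\rsp{} on Path Graphs}
\label{sec:one}

\paragraph*{The Sweep}
Suppose that $R_i$ is given a set $B$ of tasks. Its \emph{zone} $[a,b]$ is $[\min B,\max B]$, or $[s_i,s_i]$ if $B$ is empty. In the \emph{sweep} of $B$, the robot walks without stopping to the nearer end of its zone. It then crosses to the other end, completing the tasks of $B$ as it goes. This is the single-robot schedule of \cite{afps}, and its length is
\[
f_i(B)=\min(|s_i-a|,|s_i-b|)+(b-a)+d(B).
\]

\begin{lemma}
\label{lem:sweep}
If a walk from $s_i$ with $\mu$ moves visits every vertex of $B$, then $f_i(B)\le \mu+d(B)$. In particular, $f_i(B')\le f_i(B)$ whenever $B'\subseteq B$.
\end{lemma}

\begin{proof}
The walk reaches one of $a,b$ and then the other, so $\mu\ge\min(|s_i-a|,|s_i-b|)+(b-a)$. For the second claim, apply the first to $B'$ and the walk made by the sweep of $B$.
\end{proof}

\subsection{$k$-\rsp{} on Paths}
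\label{sec:k}

We describe the algorithm, show that its value is a lower bound when durations are equal (Lemma~\ref{lem:lower}), and show that its output is collision-free (Lemma~\ref{lem:free}).

\paragraph*{The $k$-Partition Algorithm}
A \emph{partition} of the first $\ell$ tasks among the first $i$ robots is given by cuts $0=r_0\le r_1\le\dots\le r_i=\ell$. It assigns the block $B_h=X(r_{h-1},r_h)$ to $R_h$, and its \emph{cost} is $\max_h f_h(B_h)$. Let $S[i,\ell]$ be the least cost of such a partition, for $0\le\ell\le m$. Then $S[1,\ell]=f_1(X(0,\ell))$, and distinguishing the possible last blocks gives, for $i\ge2$,
\begin{equation}
\label{eq:dp}
S[i,\ell]=\min_{0\le r\le \ell}\ \max\bigl(S[i-1,r],\,f_i(X(r,\ell))\bigr).
\end{equation}
The algorithm fills in this table.\footnote{The recurrence printed in \cite{afps} starts at $r=1$. We include $r=0$, as does its restatement in \cite{afpsz}. This is needed, for example, when robots start on $1$ and $2$ and the only task is on $2$.} It then sets $r_k=m$ and, for $i=k,\dots,2$, takes $r_{i-1}$ to be a value of $r$ attaining the minimum for $S[i,r_i]$. Each robot is assigned the sweep of its block. By construction $(B_1,\dots,B_i)$ has cost $S[i,r_i]$ for every $i$. The output is thus task-completing and has time span $S[k,m]$, however ties are broken. We break them as follows.

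\begin{quote}
\emph{Tie rule.} Choose $r_{i-1}$ to be a minimiser nearest to $q_i$, the number of tasks strictly left of $s_i$.
\end{quote}

\begin{example}
\label{ex:ties}
Let $n=4$, with robots on $1,3,4$ and tasks of duration $1$ on $2,3$. With arbitrary ties, the algorithm may return $(\{2\},\emptyset,\{3\})$, of cost $2$, in which $R_3$ walks into the idle robot $R_2$. With the tie rule it returns $(\{2\},\{3\},\emptyset)$, also of cost $2$.
\end{example}

\begin{lemma}
\label{lem:visit}
Consider a solution, a robot $R_i$ and a vertex $x$. If a robot of index at least $i$ completes a task at or left of $x$, and a robot of index at most $i$ completes a task at or right of $x$, then $R_i$ visits $x$.
\end{lemma}

\begin{proof}
Two robots can change order only by meeting on a vertex or an edge, so the robots keep their initial order. Hence $R_i$ is at or left of $x$ at some time, and at or right of $x$ at some time. As it moves one edge at a time, it visits $x$.
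\end{proof}

\begin{lemma}
\label{lem:lower}
If all tasks have equal duration, then every solution has time span at least $S[k,m]$.
\end{lemma}

\begin{proof}
Take a solution of time span $L$. Let $N_i$ be the number of tasks completed by the first $i$ robots, with $N_0=0$, and consider the partition with blocks $B_i=X(N_{i-1},N_i)$.

Let $x_j\in B_i$, so that $N_{i-1}<j\le N_i$. The first $i-1$ robots complete fewer than $j$ tasks, so one of $x_1,\dots,x_j$ is completed by a robot of index at least $i$. The first $i$ robots complete at least $j$ tasks, so they complete one of $x_j,\dots,x_m$. By Lemma~\ref{lem:visit}, $R_i$ visits $x_j$.

Thus $R_i$ visits all of $B_i$. It also completes exactly $|B_i|$ tasks, which take $d(B_i)$ timesteps because durations are equal. It therefore makes at most $L-d(B_i)$ moves, and Lemma~\ref{lem:sweep} gives $f_i(B_i)\le L$. This holds for every $i$, so $S[k,m]\le L$.
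\end{proof}

\begin{lemma}
\label{lem:free}
For tasks of any durations, the schedules returned under the tie rule are collision-free.
\end{lemma}

\begin{proof}
Let $B_i$ be the block given to $R_i$ by the algorithm, and $[a_i,b_i]$ its zone. Fix $i\ge2$. We first show that $b_{i-1}<a_i$. This is clear if $B_{i-1}$ and $B_i$ are both empty or both non-empty. So if it fails then, writing $r=r_{i-1}$, we are in one of two cases.
\begin{itemize}
\item $B_i$ is empty and $s_{i-1}<s_i\le b_{i-1}=x_r$. Then $q_i\le r-1$. Pass $x_r$ to $R_i$, which changes the cut $r$ to $r-1$.
\item $B_{i-1}$ is empty and $x_{r+1}=a_i\le s_{i-1}<s_i$. Then $q_i\ge r+1$. Pass $x_{r+1}$ to $R_{i-1}$, which changes the cut $r$ to $r+1$.
\end{itemize}
In both cases one task passes to an idle robot that starts nearer to it than its former owner does. By Lemma~\ref{lem:sweep}, neither robot now needs longer than the former owner did, so the cost of $(B_1,\dots,B_i)$ does not increase. The new cut is therefore also a minimiser for $S[i,r_i]$. It is nearer to $q_i$, contradicting the tie rule.

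Now let $p$ and $p'$ be the positions of $R_{i-1}$ and $R_i$ after $t$ timesteps. A sweeping robot heads straight for its zone and never leaves it. So if $p>b_{i-1}$, then $R_{i-1}$ has moved left in every timestep so far, and
\[
p=s_{i-1}-t<s_i-t\le p'.
\]
Likewise, if $p'<a_i$, then $p'=s_i+t>s_{i-1}+t\ge p$. Otherwise $p\le b_{i-1}<a_i\le p'$. The robots are thus in strictly increasing order at all times, so no two share a vertex or cross an edge together.
\end{proof}

\begin{theorem}[{\cite[Theorem~6]{afps}}]
\label{thm:path}
For $k$ robots and $m$ tasks of equal duration on distinct vertices of an $n$-vertex path, no solution is faster than the output of the $k$-partition algorithm. Under the tie rule this output is itself a solution, and it is found in $O(kmn)$ time.
\end{theorem}

\begin{proof}
The output is task-completing and has time span $S[k,m]$. No solution is faster by Lemma~\ref{lem:lower}, and the output is collision-free by Lemma~\ref{lem:free}. Given the prefix sums of the durations, each $f_i(X(r,\ell))$ is evaluated in constant time, so the table and the cuts take $O(km^2)$ time. A sweep has fewer than $2n$ moves and at most $n$ tasks, so the schedules are written out in $O(kn)$ time. Since $1\le m\le n$, the total is $O(kmn)$.
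\end{proof}

\subsection{Extension to Arbitrary Durations}
\label{sec:approx}

Equal durations were used only in Lemma~\ref{lem:lower}. Without them, we count work instead of tasks. Cutting a list of jobs according to cumulative work is a standard device, familiar from McNaughton's rule \cite{mcnaughton}.

\begin{theorem}
\label{thm:approx}
For $k$ robots and $m$ tasks on distinct vertices of an $n$-vertex path, let $L$ be the minimum time span of a solution and $d_{\max}$ the largest duration. Under the tie rule, the $k$-partition algorithm returns in $O(kmn)$ time a solution of time span less than $L+d_{\max}\le 2L$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:free} and the running time analysis apply unchanged, and clearly $d_{\max}\le L$. It remains to find a partition of cost less than $L+d_{\max}$.

In a fastest solution, let $W_i$ be the total duration of the tasks completed by the first $i$ robots. Let $D_j=d_1+\dots+d_j$, with $D_0=W_0=0$. Let $N_i$ be the largest $j$ with $D_j\le W_i$, so that $N_0=0$ and $N_k=m$, and put $B_i=X(N_{i-1},N_i)$.

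If $x_j\in B_i$, then $W_{i-1}<D_j\le W_i$. Hence the first $i-1$ robots do not complete all of $x_1,\dots,x_j$, while the first $i$ robots complete one of $x_j,\dots,x_m$. By Lemma~\ref{lem:visit}, $R_i$ visits all of $B_i$, and it does so with at most $L-(W_i-W_{i-1})$ moves. If $B_i$ is non-empty and $x_j$ is its first task, then
\[
d(B_i)=D_{N_i}-D_j+d_j<W_i-W_{i-1}+d_{\max}.
\]
Lemma~\ref{lem:sweep} now gives $f_i(B_i)<L+d_{\max}$. Empty blocks have cost $0$.
\end{proof}

For $k=1$ the algorithm is exact by Lemma~\ref{lem:sweep}, so the factor $k$ of \cite[Theorem~7]{afps} follows for every $k$.

\subsection{Extension to Cycles}
\label{sec:cycle}

As in \cite{afps}, we solve a cycle by deleting each edge in turn and solving the resulting path. We justify this by carrying out the counting argument on the unrolled cycle.

\begin{lemma}
\label{lem:cycle}
If an instance on a cycle with tasks of equal duration has a solution of time span $L$, then deleting some edge leaves a path instance with $S[k,m]\le L$.
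\end{lemma}

\begin{proof}
Number the vertices $1,\dots,n$ around the cycle, and index the robots and tasks in increasing order. Unroll the cycle onto $\mathbb{Z}$ by setting $s_{i+k}=s_i+n$ and $x_{j+m}=x_j+n$ for all integers $i,j$, with $R_{i+k}$ following the unrolled schedule of $R_i$ shifted by $n$. Each task is completed exactly once and no robots collide, so the proof of Lemma~\ref{lem:visit} still applies.

Let $A_i$ be the set of indices of the tasks completed by robots of index at most $i$. Each robot stays within distance $L$ of its start, so $A_i$ is bounded above and contains all integers up to some $u$. Put
\[
N_i=u+|\{j\in A_i: j>u\}|,
\]
which does not depend on the choice of $u$, and let $B_i=X(N_{i-1},N_i)$. Then $N_{i+k}=N_i+m$, and $R_i$ completes $N_i-N_{i-1}$ tasks. If $N_{i-1}<j\le N_i$, then $A_{i-1}$ misses an index at most $j$, and $A_i$ contains an index at least $j$. By Lemma~\ref{lem:visit},
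\begin{equation}
\label{eq:inv}
\text{each $R_i$ visits all of $B_i$ and completes exactly $|B_i|$ tasks.}
\end{equation}

Say that cut $i$ \emph{leans right} if $x_{N_i}\ge s_{i+1}$, and \emph{leans left} if $x_{N_i+1}\le s_i$. We look for a cut that does neither. If cut $i-1$ leans right, then $x_{N_i+1}>x_{N_{i-1}}\ge s_i$, so cut $i$ does not lean left. Hence if every cut leans then, by periodicity, all lean the same way. By symmetry, suppose that all lean right, and decrease every $N_i$ by one. In terms of the old cuts, a non-empty $B_i$ loses $x_{N_i}$ and gains $x_{N_{i-1}}$. The latter lies between $s_i$ and $x_{N_i}$, so \eqref{eq:inv} is preserved. No new cut leans left, since $x_{N_i}\ge s_{i+1}>s_i$. Repeat this while all cuts lean right. As $x_j\to-\infty$ when $j\to-\infty$, we reach a cut that does not lean.

For such a cut $i$ we have $z:=\max(s_i,x_{N_i})<\min(s_{i+1},x_{N_i+1})$. The path on $z+1,\dots,z+n$ is a copy of the cycle with one edge deleted. Its robots are $R_{i+1},\dots,R_{i+k}$, and $(B_{i+1},\dots,B_{i+k})$ is a partition of its tasks. Since durations are equal, \eqref{eq:inv} and Lemma~\ref{lem:sweep} show that this partition costs at most $L$.
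\end{proof}

\begin{theorem}[{\cite[Theorem~8]{afps}}]
\label{thm:cycle}
For $k$ robots and $m$ tasks of equal duration on distinct vertices of an $n$-vertex cycle, a fastest solution can be found in $O(kmn^2)$ time.
\end{theorem}

\begin{proof}
Apply Theorem~\ref{thm:path} to each of the $n$ paths obtained by deleting one edge. Every output is a solution on the cycle, and by Lemma~\ref{lem:cycle} the best of them is a fastest one.
\end{proof}

\section{Conclusion}

On a path, the order of the robots forces each of them to visit a block of tasks determined only by how many tasks each robot completes. For equal durations this gives the optimality of the partition algorithm directly, and collisions need to be checked only once, for the final sweeps. For arbitrary durations the same argument loses less than the duration of the longest task. It does not settle the conjecture of \cite{afps} that this case can be solved exactly in polynomial time. An exact algorithm would have to go beyond consecutive blocks, as the example in \cite[Figure~3]{afps} shows.

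\end{document}
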